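# Dyadic Classification Forests: Rates of Convergence for a Fixed Number of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of classification trees are usually more accurate than single trees. We determine how much a given number of trees can gain in worst-case rate of convergence. Assume that the input has a bounded density on $[0,1]^d$ and that the Bayes decision boundary is the graph of a function of Hölder smoothness $\gamma\ge1$. Consider all rules that, from $n$ samples, output the sign of a sum of $T$ real-valued axis-parallel trees with at most $n$ leaves each. For fixed $d,T,\gamma$ and $n\to\infty$, write the best worst-case excess risk as $n^{-1/D}$. We prove that
$$D\asymp 1+\frac{d-1}{\min\{\gamma,\log 2T\}}$$
with absolute constants. Thus $T$ trees can exploit on the order of $\log T$ derivatives, and no more. For each $T$ and $\gamma$ we identify $\lim_{d\to\infty}D/d$ exactly, as the value of a covering problem. A number of trees independent of $n$ attains the unrestricted minimax exponent. In contrast, no combination of a fixed number of 0–1 valued trees improves on the exponent of one tree. The lower bounds hold however the trees are grown. The upper bounds use data-independent dyadic trees, with leaf values found by exhaustive search.

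## 1 Introduction

Let $(X,Y)$ be a random pair in $[0,1]^d\times\{0,1\}$, where $d\ge2$. A classifier $\phi$ has error probability $L(\phi)=\mathbf P\{\phi(X)\ne Y\}$, and a Bayes classifier attains the least possible value $L^*$. A discrimination rule builds a classifier $\phi_n$ from $n$ independent copies of $(X,Y)$. We judge it by its excess risk $\mathbf E L(\phi_n)-L^*$.

Scott and Nowak [1] showed that a pruned dyadic tree has excess risk $O((\log n/n)^{1/(d+1)})$ when the decision boundary satisfies a box-counting condition. They later improved the exponent to the optimal value $1/d$ [2]. They observed that such rates are of little use for large $d$, and asked for tree-based classifiers that improve as the boundary becomes smoother. Their proposal was to place polynomial classifiers at the leaves [1, 3]. In practice, the prevailing approach has been to keep constant leaves and add several trees together [4, 5].

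In this paper we determine how far that approach can go. Suppose the marginal density is bounded and the boundary is a graph of Hölder smoothness $\gamma\ge1$. Allow $T$ axis-parallel trees with at most $n$ leaves each, and write the optimal rate as $n^{-1/D}$, with $d,T,\gamma$ fixed. We call $D$ the *effective dimension*. We prove the following.

1. Up to absolute constant factors, $D$ equals $1+(d-1)/\min\{\gamma,\log 2T\}$.
2. As $d\to\infty$, the ratio $D/d$ tends to a covering constant $c(T,\gamma)$. It equals $1$ for one tree, and $3/4$ for two trees if $\gamma\ge2$. As $T\to\infty$, it is asymptotic to $1/\min\{\gamma,\log T\}$.
3. The unrestricted minimax exponent is attained with $e^{O(\gamma)}\log d$ trees. For $\gamma\le d-1$, exponential growth in $\gamma$ is necessary.
4. If each tree reports only a class label, then $D$ is the same for every $T$, however the labels are combined.

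The main difficulty lies in the lower bounds. A forest need only have the correct *sign*, so it need not approximate any smooth function. Its leaf values may be arbitrarily large, and the shapes of its cells may vary from place to place. We construct finite configurations of points, all very close to the boundary, on which the Bayes labels alternate and the alternating sum of every tree vanishes.

Section 2 defines forests, and Section 3 constructs dyadic forests from the covering problem. Section 4 gives the rates of convergence. Section 5 treats votes of 0–1 valued trees. Sections 6 to 8 discuss earlier work, open questions and conclusions. The longer proofs are in the appendices.

Throughout, $m=d-1$, points are written $x=(u,x_d)$ with $u\in[0,1]^m$, and $\log$ is the natural logarithm. Unless called absolute, constants may depend on all fixed parameters, including $d,T,\gamma$, and may change from line to line.

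## 2 Classification Forests

A *box* is a product of intervals.

**Definition 1.** *A* tree with $N$ leaves *is a real function that is constant on each cell of a partition of the unit cube into $N$ boxes. Let $\mathcal C(T,N)$ be the set of classifiers $I(F>0)$, where $F=F_1+\dots+F_T$ and each $F_t$ is a tree with at most $N$ leaves.*

The partitions need not be dyadic, or even recursive. If every leaf must contain a training point, a tree has at most $n$ leaves. Under that convention, axis-parallel random forests with $T$ trees and boosted ensembles with $T$ rounds belong to $\mathcal C(T,n)$.

Our lower bounds use one property of a partition with few cells: most points can be moved some distance without leaving their cell. Define the *clearance* $\mathrm{cl}_i(x)$ as the distance from $x_i$ to the nearer endpoint of the $i$th side of the cell containing $x$. If every coordinate that is changed moves by less than its clearance, the point stays in the same cell.

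Given $\epsilon,\xi\in(0,1)$, define the *shape* $b(x)$ as follows. Its entry $b_i(x)$ is the least nonnegative multiple $b$ of $\xi$ with $\mathrm{cl}_i(x)>\epsilon^b$, or $\infty$ if there is none. For a nonnegative vector $b$, let $|b|$ be the sum of its entries.

**Lemma 1.** *Consider a partition of $[0,1]^d$ into at most $N$ boxes.*

*(a) For any set $I$ of coordinates, $\mathrm{vol}\{x:\mathrm{cl}_i(x)\le h_i\text{ for all }i\in I\}\le N\prod_{i\in I}2h_i$.*

*(b) Fix $s>0$ and $\xi$, and let $\sigma=s+1+(d+1)\xi$. If $N\le\epsilon^{-s}$, then $\mathrm{vol}\{x:|b(x)|>\sigma\}=O(\epsilon^{1+\xi})$.*

**Proof:** In (a), each cell contributes at most $\prod_{i\in I}2h_i$. For (b), suppose $|b(x)|>\sigma$. Then $b(x)\ge b'$ coordinatewise, for one of the finitely many vectors $b'$ of nonnegative multiples of $\xi$ with $\sigma<|b'|\le\sigma+\xi$. Hence $\mathrm{cl}_i(x)\le\epsilon^{b'_i-\xi}$ for all $i$. By (a), each $b'$ accounts for volume at most $2^d\epsilon^{-s+\sigma-d\xi}=2^d\epsilon^{1+\xi}$. $\square$

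## 3 Dyadic Classification Forests

The trees of [1] cycle through the coordinates, splitting each equally often. We keep the forced midpoint splits, but give each tree its own allocation of splits to coordinates.

Fix $\gamma\ge1$ and put $r=\lceil\gamma\rceil-1$. For $a\in[0,\infty)^m$, let $a_{(1)}\ge a_{(2)}\ge\cdots$ be its ordered entries, followed by zeros. Define
$$\langle a\rangle_\gamma=a_{(1)}+\dots+a_{(r)}+(\gamma-r)a_{(r+1)} .$$
Equivalently,
$$\langle a\rangle_\gamma=\gamma\tau+\sum_i(a_i-\tau)_+\qquad\text{with }\tau=a_{(r+1)}.\tag{1}$$
Let $K_\gamma=\{a\ge0:\langle a\rangle_\gamma\le1\}$, and let $K_\infty$ be the simplex $\{a\ge0:|a|\le1\}$. Then $K_\infty\subseteq K_\gamma\subseteq[0,1]^m$.

**Definition 2.** *Vectors $b^{(1)},\dots,b^{(T)}\in[0,\infty)^m$* cover *$K_\gamma$ if every $a\in K_\gamma$ satisfies $a\le b^{(t)}$ coordinatewise for some $t$. Let $s_\gamma(m,T)$ be the minimum of $\max_t|b^{(t)}|$ over all covers.*

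*Given an optimal cover and an integer $J\ge1$, the* dyadic classification forest (DCF) *of level $J$ has $T$ partitions. The $t$th is the complete dyadic tree that bisects coordinate $i\le m$ exactly $\lfloor Jb_i^{(t)}\rfloor$ times along every path.*

The minimum exists by compactness. Each tree of the DCF has at most $2^{Js_\gamma(m,T)}$ leaves. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $\rho=m/\gamma$.*

*(a) $\max\{1,\rho\}\le s_\gamma(m,T)\le m$. If $m'\le m$, then $s_\gamma(m,T)\le s_\gamma(m',T)+m-m'$. If $m\le wm'$ for an integer $w$, then $s_\gamma(m,T)\le w\,s_\gamma(m',T)$. These statements also hold for $\gamma=\infty$.*

*(b) $s_\gamma(m,T)\ge m\,(T\,k!)^{-1/k}$ for every integer $1\le k\le m$.*

*(c) If $k\ge2$ is an integer and $T\ge9k^5e^k$, then $s_\infty(m,T)\le(1+1/k)^2(1+m/k)$.*

*(d) For every integer $M\ge1$, $s_\gamma(m,MT)\le(1+1/M)\max\{\rho,s_\infty(m,T)\}$. If $s_\infty(m,T)\le\rho/2$, then $s_\gamma(m,MT)\le(1+2^{-M})\rho$.*

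Fix $C_2>0$. Let $\mathcal H$ be the set of functions $g:[0,1]^m\to\mathbf R$ whose partial derivatives of orders $0,\dots,r$ are bounded by $C_2$, and whose derivatives of order $r$ are $(\gamma-r)$-Hölder with constant $C_2$. Write
$$\phi_g(x)=I\big(x_d>\tfrac12+g(u)\big).$$

**Lemma 3.** *Let $s=s_\gamma(m,T)$, $J\ge1$ and $g\in\mathcal H$. Each of $\mathcal C(T,2^{J(s+1)})$ and $\mathcal C(T+1,2^{Js})$ contains a classifier that differs from $\phi_g$ on a set of volume at most $CJ^m2^{-J}$. Its partitions are dyadic and do not depend on $g$.*

**Proof:** We regroup the hierarchical expansion used for sparse grids [10]. Let $\pi_j(y)$ be the left endpoint of the dyadic interval of length $2^{-j}$ containing $y$. For a function of one variable, put $Q_0f=f\circ\pi_0$ and $Q_jf=f\circ\pi_j-f\circ\pi_{j-1}$. For $\mathbf j\in\{0,\dots,J\}^m$, let $Q_{\mathbf j}$ apply $Q_{j_i}$ in coordinate $i$. The sum $\sum_{\mathbf j}Q_{\mathbf j}g$ telescopes to $g(\pi_J(u_1),\dots,\pi_J(u_m))$, which is within $C2^{-J}$ of $g$.

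Each value of $Q_{\mathbf j}g$ is a mixed difference of $g$, with a step of at most $2^{-j_i}$ in every coordinate with $j_i\ge1$. Write the differences with the $r$ largest $j_i$ (all of them, if there are fewer) as an integral of a mixed derivative. Apply the Hölder condition to the next difference, if there is one, and bound each remaining difference by a factor of two. This gives
$$\sup|Q_{\mathbf j}g|\le 2^mC_2\,2^{-\langle\mathbf j\rangle_\gamma}.$$

Discard the terms with $\langle\mathbf j\rangle_\gamma>J$. The remaining sum $G$ satisfies $\sup|g-G|\le CJ^m2^{-J}$. Every remaining index has $\mathbf j/J\in K_\gamma$, so $\mathbf j\le Jb^{(t)}$ for some $t$. Then $Q_{\mathbf j}g$ is constant on the leaves of tree $t$. Hence $G$ is a sum of $T$ trees on the partitions of the DCF.

Take $F(x)=\pi_J(x_d)-\frac12-G(u)$. The term $\pi_J(x_d)-\frac12$ can be absorbed into the first tree, which multiplies its size by $2^J$. It can also be kept as an extra tree with $2^J\le2^{Js}$ leaves. $\square$

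## 4 Rates of Convergence for Forests

**Definition 3.** *Fix $C_1\ge1$. Let $\mathcal F_\gamma$ be the set of distributions of $(X,Y)$ satisfying the following conditions.*

**A1 (Bounded marginal):** *$X$ has a density bounded by $C_1$.*

**A2 (Smooth boundary):** *$\phi_g$ is a Bayes classifier for some $g\in\mathcal H$.*

We assume no margin condition and no regularity of the regression function. Put
$$\rho=\frac{d-1}{\gamma},\qquad D^*=\max\{\rho+1,\,2\}.$$
Over all rules, the minimax exponent for $\mathcal F_\gamma$ is $1/D^*$. This follows from standard arguments [6, 7], which we recall below. For forests, define
$$R_n(T)=\inf_{\phi_n}\ \sup_{\mathcal F_\gamma}\ \big(\mathbf EL(\phi_n)-L^*\big),$$
where the infimum is over all rules, possibly randomized, with values in $\mathcal C(T,n)$. The *effective dimension* $D$ denotes any limit point of $\log n/\log(1/R_n(T))$ as $n\to\infty$, with $d,T,\gamma$ fixed. Every statement about $D$ holds for all such limit points.

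**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$, $T\ge1$ and $\gamma\ge1$,*
$$c\left(1+\frac{d-1}{\min\{\gamma,\log2T\}}\right)\le D\le C\left(1+\frac{d-1}{\min\{\gamma,\log2T\}}\right).$$
*More explicitly,*
$$D\ge\max\left\{D^*,\ \frac{d-1}{4\log_2(16T)}-1\right\}.\tag{2}$$

When $d$ is large compared with $T$, the covering problem gives the leading term exactly.

**Theorem 2.** *For all $d\ge2$, $T\ge1$ and $\gamma\ge1$, with $m=d-1$,*
$$s_\gamma(m,T)-2^{T+2}\sqrt m\ \le\ D\ \le\ s_\gamma(m,T)+1 .$$

**Corollary 1.** *For fixed $T$ and $\gamma$, as $d\to\infty$,*
$$D/d\ \to\ c(T,\gamma):=\inf_{m\ge1}s_\gamma(m,T)/m .$$
*We have $c(1,\gamma)=1$, and $c(2,\gamma)=3/4$ for $\gamma\ge2$. As $T\to\infty$,*
$$c(T,\gamma)\min\{\gamma,\log T\}\to1\qquad\text{uniformly in }\gamma\ge1 .$$

Thus free splits, arbitrary split points and data-dependent growing improve the worst-case effective dimension of the DCF by only $o(d)$.

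Let $\psi_n=n^{-1/D^*}$ if $\rho\ne1$, and $\psi_n=n^{-1/2}\log n$ if $\rho=1$.

**Theorem 3.** *There is an absolute constant $C$ such that $T\ge e^{C\gamma}\log d$ implies $R_n(T)=O(\psi_n)$. This matches the minimax risk over all rules within a constant factor if $\gamma\ne d-1$, and within a factor $O(\log n)$ if $\gamma=d-1$. Conversely, if $\gamma\le d-1$ and $D=D^*$, then $T\ge2^{\gamma/12-4}$.*

Corollary 1 is derived in Appendix A, and the lower bound of Theorem 2 is proved in Appendix B. We prove the remaining assertions here.

### 4.1 Upper Bounds

We first estimate the boundary. By [8], $\mathcal H$ has $2^{-j}$-nets $\mathcal N_j\subset\mathcal H$ in the supremum norm, with log-cardinality at most $C2^{j\rho}$. Choose $q$ with $2^q\asymp n^{1/(1+\rho)}$, and let $\hat g$ minimize the empirical error $\widehat L_n(\phi_g)$ over $\mathcal N_q$.

Link each element of $\mathcal N_j$ to a nearest element of $\mathcal N_{j-1}$. By A1, their losses differ only on an event of probability $O(2^{-j})$. Bernstein's inequality, summed along the links, gives
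$$\mathbf E\max_{g\in\mathcal N_q}|\widehat L_n(\phi_g)-L(\phi_g)|\le C\sum_{j=0}^q\left(\sqrt{\frac{2^{j(\rho-1)}}n}+\frac{2^{j\rho}}n\right)=O(\psi_n).$$
Some element of $\mathcal N_q$ has excess risk $O(2^{-q})=O(\psi_n)$. Hence
$$\mathbf EL(\phi_{\hat g})-L^*=O(\psi_n).\tag{3}$$

Now assign leaf values by applying Lemma 3 to $\hat g$, with $J$ as large as $n$ leaves permit. With $s=s_\gamma(m,T)$, we obtain
$$R_n(T)=O\big(\psi_n+n^{-1/(s+1)}\log^mn\big),\qquad R_n(T+1)=O\big(\psi_n+n^{-1/s}\log^mn\big).\tag{4}$$
Lemma 2(a) gives $s+1\ge D^*$, so $D\le s+1$. This is the upper bound in Theorem 2.

For Theorem 1, let $k\ge2$ be the largest integer with $k\lceil9k^5e^k\rceil\le T$. Then $k\sim\log T$ as $T\to\infty$, and Lemma 2(c,d) gives
$$s_\gamma(m,T)\le(1+1/k)^3\max\{m/\gamma,\ 1+m/k\}.\tag{5}$$
For the finitely many $T$ that admit no such $k$, use $s_\gamma(m,T)\le m$.

For Theorem 3, take $k=\lceil8\gamma\rceil$, $T_0=\lceil9k^5e^k\rceil$ and $M=20+\lceil\log_2d\rceil$. Then $s_\infty(m,T_0)\le(9/8)^2(1+\rho/8)$. There are two cases.

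- If $\rho\ge4$, this is below $\rho/2$, so $s_\gamma(m,MT_0)\le(1+2^{-M})\rho<\rho+1$.
- If $\rho<4$, it is below $1.9$, so $s_\gamma(m,MT_0)\le1.05\max\{\rho,1.9\}<D^*$.

In both cases (4) gives $R_n(MT_0+1)=O(\psi_n)$, and $MT_0+1\le e^{C\gamma}\log d$ for an absolute $C$. $\square$

The preliminary estimate $\hat g$ is not needed for Theorem 1 or Corollary 1. On the fixed partitions of Lemma 3, the forests form a linear space of dimension at most $T2^{J(s+1)}$, which bounds the VC dimension of their signs. Minimizing the empirical error directly over the leaf values therefore gives excess risk $O\big(\sqrt{2^{J(s+1)}\log n/n}+J^m2^{-J}\big)$. For the best $J$ this is $n^{-1/(s+3)}$, up to logarithms.

### 4.2 Lower Bounds

Every rule has worst-case excess risk at least $cn^{-1/D^*}$. To get the exponent $1/(1+\rho)$, take $X$ uniform and the labels noiseless. Let $g$ consist of order $h^{-m}$ disjoint bumps of width $h=n^{-1/(m+\gamma)}$ and height $ch^\gamma$, each present independently with probability $1/2$. With probability bounded below, the region under a given bump contains no data, so the excess risk is at least $c'h^\gamma$. To get the exponent $1/2$, compare two distributions with $\mathbf P\{Y=1\mid X\}=\frac12\pm cn^{-1/2}$ on a fixed horizontal slab.

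In all remaining lower bounds, $X$ is uniform and $Y=\phi_g(X)$. The excess risk of a classifier is then the volume $\mathrm{err}$ of the set on which it differs from $\phi_g$. We bound this volume for *every* forest, so the bounds hold even if $g$ is known.

**Proof of (2):** Let $k=\lceil\log_24T\rceil$ and $q=\lceil m/4\rceil$. Since $k+1\le\log_2(16T)$, it suffices to prove $D\ge q/(k+1)-1$. We may assume $q>k+1$.

*The boundary.* For small $h>0$, put
$$S(u)=\sum_{i=1}^m\big(u_i-\tfrac12\big),\qquad g(u)=c_0\prod_{j=1}^k\big(S(u)-jh\big),$$
where $c_0>0$ is independent of $h$ and small enough that $g\in\mathcal H$. For $0\le j\le k$, let $W_j$ be the set of $x$ satisfying
$$u\in[\tfrac14,\tfrac34+h]^m,\qquad S(u)-jh\in[\tfrac h4,\tfrac{3h}4],\qquad|x_d-\tfrac12|<c_0(h/4)^k .$$
On $W_j$, the function $g$ has sign $(-1)^{k-j}$ and magnitude at least $c_0(h/4)^k$. Thus $\phi_g$ is constant on $W_j$, and its value alternates with $j$.

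Let $W$ be the part of $W_0$ with $u\in[\frac14,\frac34]^m$. A sum of $m$ independent uniform variables has a continuous density that is positive at its mean. Hence $W$ and all the $W_j$ have volume $(c_1+o(1))h^{k+1}$, for the same $c_1>0$.

*A random cube.* Draw $x$ uniformly from $W$. Independently, draw a uniformly random list $I=(i_1,\dots,i_k)$ of distinct coordinates in $\{1,\dots,m\}$. For $\omega\in\{0,1\}^k$, set
$$x^\omega=x+h\sum_l\omega_le_{i_l}\in W_{|\omega|}.$$
For small $h$, the law of $(x^\omega,I)$ is at most twice the product of the uniform law on $W_{|\omega|}$ and the law of $I$.

Fix a forest in $\mathcal C(T,n)$. Let $Z_t(y)$ be the set of coordinates $i\le m$ in which $y$ has clearance at most $h$ in tree $t$. By Lemma 1(a), the points $y$ for which $Z_t(y)$ has at least $q$ elements occupy volume $O(nh^q)$. For every other $y$, we have $\mathbf P\{I\subseteq Z_t(y)\}\le4^{-k}$. Therefore
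$$\mathbf P\{I\subseteq Z_t(x^\omega)\text{ for some }t,\omega\}\le2T2^k4^{-k}+Cnh^{q-k-1}\le\tfrac34,$$
if $h=c_2n^{-1/(q-k-1)}$ with $c_2$ small.

*Cancellation.* Outside this event, every corner $x^\omega$ shares its cell with a neighboring corner, in every tree. The corners lying in one box form a subcube of $\{0,1\}^k$. So each tree partitions $\{0,1\}^k$ into subcubes of positive dimension, and
$$\sum_\omega(-1)^{|\omega|}F(x^\omega)=0 .$$
If all corners were classified correctly, $F$ would be positive on one parity class and nonpositive on the other, and the sum would not vanish. Thus some corner is misclassified with probability at least $1/4$. It follows that $2^k\,\mathrm{err}/\mathrm{vol}(W)\ge1/4$, so
$$R_n(T)\ge c\,n^{-(k+1)/(q-k-1)}$$
for large $n$. This proves (2). $\square$

Since $D^*\ge2$, the lower bound in Theorem 1 follows from (2). For the converse in Theorem 3, suppose $\rho\ge1$ and $D=\rho+1$. Then (2) gives $m/(4\log_216T)\le\rho+2\le3m/\gamma$, which is $T\ge2^{\gamma/12-4}$.

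## 5 Comparison with Votes of 0–1 Valued Trees

The gains above depend on adding real leaf values before thresholding. Suppose instead that each tree reports only a label.

**Theorem 4.** *Fix $d\ge2$, $T\ge1$ and $\gamma\ge1$. In the definition of $R_n(T)$, replace $\mathcal C(T,n)$ by the classifiers $H(F_1,\dots,F_T)$, where $H$ is any Boolean function and each $F_t$ is a $\{0,1\}$-valued tree with at most $n$ leaves. Then the effective dimension equals $\max\{d-1,D^*\}$.*

We use the multidimensional Szemerédi theorem of Furstenberg and Katznelson [9]. It states that for each finite $\Pi\subset\mathbf Z^k$ and each $\delta>0$, there is an $n_0$ such that every subset of $\{1,\dots,n_0\}^k$ of density at least $\delta$ contains a set $\alpha+\nu\Pi$, with $\alpha\in\mathbf Z^k$ and $\nu$ a positive integer. The following consequence is standard.

**Lemma 4.** *For each finite $\Pi\subset\mathbf Z^k$ and each $\delta>0$, there are $n_0$ and $\delta'>0$ with the following property. Suppose the events $E_\beta$, $\beta\in\{1,\dots,n_0\}^k$, each have probability at least $\delta$. Then for some set $\alpha+\nu\Pi$ inside this grid, with $1\le\nu\le n_0$, the event $\bigcap_{\beta\in\alpha+\nu\Pi}E_\beta$ has probability at least $\delta'$.*

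**Proof:** Take $n_0$ from the theorem, for density $\delta/2$. With probability at least $\delta/2$, a fraction at least $\delta/2$ of the events occur. The indices of those events then contain a copy of $\Pi$, and the grid contains only finitely many copies. If $\Pi$ is a single point, which includes the case $k=0$, take $\nu=1$. $\square$

**Proof of Theorem 4:** For the upper bound, divide the $u$-space into cubes of side $2^{-J}$. Cut the column above each cube once, at a height that $\frac12+\hat g$ takes on that cube. This single tree has at most $2^{Jm+1}$ leaves. By (3), the largest admissible $J$ gives excess risk $O(\psi_n+n^{-1/m})$.

For the lower bound, fix $0<s<m$ and put $\epsilon=n^{-1/s}$. We show that $\mathrm{err}\ge c\epsilon$. Take $g=c_0S$, with $c_0>0$ small enough that $g\in\mathcal H$ and $|g|\le1/4$. Let
$$\Gamma(x)=x_d-\tfrac12-g(u),\qquad\Lambda=\{x\in[0,1]^d:|\Gamma(x)|\le\epsilon\}.$$
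Choose $\xi$ so that $s+1+(d+1)\xi<d(1-\xi)$. By Lemma 1(b), outside a set of volume $o(\epsilon)$, each tree $t$ has a coordinate $i(t)$ with clearance greater than $\epsilon^{1-\xi}$. By pigeonholing, there is a set $E\subseteq\Lambda\cap\{u\in[\frac14,\frac34]^m\}$ of volume at least $\delta\epsilon$ on which all the $i(t)$ and all the labels $F_t$ are constant. Here $\delta>0$ does not depend on $n$.

Let $f_i$ be the multiple of $e_i$ that increases $\Gamma$ by $2\epsilon$, and put $\kappa_i=f_d-f_i$. Translation by $\kappa_i$ preserves $\Gamma$, and $\kappa_d=0$. Apply Lemma 4 to the uniform law on $\Lambda$, the events $E-\sum_{i\le m}\beta_i\kappa_i$, and the pattern $\{0,\pm e_1,\dots,\pm e_m\}$. After a translation, we obtain a bounded integer $\nu\ge1$ and a set of volume at least $\delta'\epsilon$ whose points satisfy $x\pm\nu\kappa_i\in E$ for all $i\le d$.

For such an $x$ and any tree $t$,
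$$x\pm\nu f_d=(x\pm\nu\kappa_{i(t)})\pm\nu f_{i(t)} .$$
The last step has length $O(\epsilon)$, so it does not leave the cell of tree $t$. Thus $x+\nu f_d$ and $x-\nu f_d$ receive the same label from every tree. They lie on opposite sides of the boundary, so one of them is misclassified. Hence $\mathrm{err}\ge\delta'\epsilon/2$. Letting $s\uparrow m$, and using the general lower bound $D^*$, completes the proof. $\square$

## 6 Relations to Previous Work

The smooth boundary model is that of Mammen and Tsybakov [6, 7]. Dyadic trees attain nearly optimal rates under box-counting conditions [2], and polynomial leaves give faster rates for smoother boundaries [3]. Recent results for single trees include the lower bounds of [19] and the optimality theory of [20].

That forests can converge faster than their trees is known mainly in regression. Arlot and Genuer [16] showed bias reduction for purely random forests. Mourtada, Gaïffas and Scornet [17] proved that Mondrian forests are minimax optimal up to smoothness two. Cattaneo, Klusowski and Underwood [18] reached every smoothness by debiasing. These results use a number of trees that grows with $n$, and they assume a smooth regression function. Vu and Watson [21] obtain rates for ensembles over spectral source classes. We know of no earlier result giving the optimal classification exponent as a function of $T$ over all axis-parallel ensembles.

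The closest precursor of our upper bound is due to Davydov and Rabarison [12]. They showed that a sum of $d$ piecewise constant functions with $N$ cells in total approximates twice differentiable functions of $d$ variables with order $N^{-2/(d+1)}$. The expansion in Lemma 3 comes from the theory of sparse grids [10], which was applied to classification in [11]. There the number of component grids grows with the resolution. Lemma 2 quantifies what a fixed number of grids can achieve.

The lower bounds borrow three ideas from complexity theory. The alternating sum over a cube is the parity argument of Minsky and Papert [13]. Using a random restriction to simplify all terms of a threshold function at once is in the spirit of Krause and Pudlák [14]. Finding a Ramsey configuration in a level set, and leaving that set in a direction that each player cannot see, is the method of Chandra, Furst and Lipton [15]. Theorem 4 is a fairly direct adaptation of that method. Appendix B combines it with a boundary containing many affine subspaces, in order to handle real leaf values.

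## 7 Future Work

Our rules are not computationally efficient. The partitions are fixed in advance, but the leaf values are found by minimizing the 0–1 loss. It would be valuable to know whether a practical fitting procedure achieves the same exponents.

The error term in Theorem 2 is useful only when $d$ is exponentially large in $T$. We expect that it can be reduced greatly, but we have not determined $D$ exactly for general $d$ and $T$. We also have not treated oblique splits, or margin conditions in the upper bounds. Finally, the constants multiplying our rates depend on $d$ and $T$, so the results describe large samples.

## 8 Conclusions

For smooth decision boundaries, a sum of $T$ axis-parallel trees with at most $n$ leaves each divides the effective dimension by a factor of order $\log T$, until the limit set by the smoothness is reached. No method of growing the trees does better in the worst case. For fixed $T$ and large $d$, forced dyadic splits achieve the optimal leading constant. The improvement disappears if each tree is reduced to a class label before the trees are combined.

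## A Proofs of Lemma 2 and Corollary 1

**Proof of Lemma 2:** (a) The set $K_\gamma$ contains $e_1$ and $(1/\gamma,\dots,1/\gamma)$, and it is covered by the all-ones vector $\mathbf 1$. A cover in dimension $m'$ extends to dimension $m$ by appending ones. For the last claim, split the coordinates into $m'$ blocks of size at most $w$. If $a\in K_\gamma$, its vector of block maxima lies in the $m'$-dimensional $K_\gamma$. So a cover in dimension $m'$, with each entry repeated across its block, is a cover in dimension $m$.

(b) Let $I$ be a set of $k$ coordinates. The part of $K_\infty$ supported on $I$ has $k$-dimensional volume $1/k!$. Hence any cover of $K_\gamma$ satisfies
$$\sum_t\prod_{i\in I}b_i^{(t)}\ge\frac1{k!}.$$
Average over $I$. By Maclaurin's inequality, the average of $\prod_{i\in I}b_i$ is at most $(|b|/m)^k$. This gives the claim.

(c) Suppose first that $m\le k^3$. Round the entries of each point of $K_\infty$ up to multiples of $1/(km)$. There are at most $(km+1)^m<e^{2k^4}$ rounded points $a$, and each has $|a|\le1+1/k$.

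Let $b$ have independent exponential entries with mean $1/k$. Then $\mathbf P\{b\ge a\}=e^{-k|a|}\ge e^{-k-1}$. Conditionally on this event, $b-a$ has the original law of $b$. By Markov's inequality, $|b-a|\le(1+1/k)m/k$ with conditional probability at least $1/(k+1)$. Therefore
$$\mathbf P\big\{b\ge a,\ \ |b|\le(1+1/k)(1+m/k)\big\}\ge\frac{e^{-k-1}}{k+1}.$$
With $T\ge9k^5e^k$ independent draws, the probability that none succeeds for a given $a$ is at most $e^{-2k^4}$. So some realization succeeds for all rounded points. Replacing its oversized vectors by zero gives $s_\infty(m,T)\le(1+1/k)(1+m/k)$.

For general $m$, put $w=\lceil m/k^3\rceil$ and $m'=\lceil m/w\rceil\le k^3$. Then $m\le wm'\le m+w$ and $w\le1+m/k^3$. By (a),
$$s_\infty(m,T)\le\Big(1+\frac1k\Big)\Big(w+\frac{m+w}k\Big)\le\Big(1+\frac1k\Big)^2\Big(1+\frac mk\Big).$$

(d) Take an optimal cover $b^{(1)},\dots,b^{(T)}$ of $K_\infty$, and numbers $1=v_0>v_1>\dots>v_M=0$. For $a\in K_\gamma$, let $\tau=a_{(r+1)}$, and choose $j$ with $v_{j+1}\le1-\gamma\tau\le v_j$. By (1), $\sum_i(a_i-\tau)_+\le v_j$. Hence, for some $t$,
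$$a\le\frac{1-v_{j+1}}\gamma\,\mathbf 1+v_jb^{(t)} .$$
These $MT$ vectors cover $K_\gamma$. Their sums are at most $(1-v_{j+1})\rho+v_js_\infty(m,T)$. Take $v_j=1-j/M$ for the first claim. Take $v_j=2^{-j}$ for $j<M$ for the second. $\square$

**Proof of Corollary 1:** By Lemma 2(a), $s_\gamma(m,T)\le\lceil m/m'\rceil s_\gamma(m',T)$ for every $m'$. Thus $s_\gamma(m,T)/m$ converges to its infimum, and Theorem 2 gives $D/d\to c(T,\gamma)$.

By (5), $c(T,\gamma)\le(1+o(1))/\min\{\gamma,\log T\}$ as $T\to\infty$, uniformly in $\gamma$. In the other direction, $c(T,\gamma)\ge1/\gamma$. Lemma 2(b) with $k=\lceil\log T\rceil$, together with Stirling's formula, gives $c(T,\gamma)\ge(1-o(1))/\log T$.

A single covering vector must dominate every $e_i$, so $c(1,\gamma)=1$.

Now let $T=2$ and $\gamma\ge2$. A point of $K_\gamma$ has at most one entry above $1/2$. For even $m$, take the vector with $m/2$ ones followed by $m/2$ halves, and its reversal. These form a cover with sums $3m/4$.

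Conversely, take an optimal cover, with entries at most $1$. The sets $I_t=\{i:b_i^{(t)}<1\}$ are disjoint, because each $e_i$ is covered. If one is empty, then $s_\gamma(m,2)=m$. Otherwise, let $m_t$ be the size of $I_t$, and let $y_t=1-\min_ib_i^{(t)}$. We must have $y_1+y_2\le1$, since otherwise some point of $K_\infty$ supported on the two minimizing coordinates is uncovered. Hence
$$m-s_\gamma(m,2)\le\min_tm_ty_t\le\sqrt{m_1m_2y_1y_2}\le m/4 .\qquad\square$$

## B Proof of the Lower Bound in Theorem 2

We may assume $\sqrt m>2^{T+2}$, since otherwise the bound is not positive. Set
$$M=\lceil2^{-T}\sqrt m\,\rceil,\qquad q=T-1+2^{T-1}\le2^T,\qquad\ell=Mq,\qquad m'=m-2^T\ell .$$
Then $M\ge5$ and $m'\ge1$. We prove the following statement.

**Proposition 1.** *Let $0<s<(1-2/M)s_\gamma(m',T)-1$. There is a $c>0$ such that, for all small $\epsilon$, some $g\in\mathcal H$ has $\mathrm{err}\ge c\epsilon$ for every classifier in $\mathcal C(T,\epsilon^{-s})$.*

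Taking $\epsilon=n^{-1/s}$ gives $D\ge s$. Lemma 2(a) then yields
$$D\ge s_\gamma(m,T)-\frac{2m}M-4^TM-1\ge s_\gamma(m,T)-2^{T+2}\sqrt m,$$
as required. In the proof of the proposition, all constants and all $o(\cdot)$ terms as $\epsilon\to0$ are uniform over the forest.

### B.1 An algebraic identity

Let $\mathbb W$ be the space of pairs $p=(v,P)$, where $v\in\mathbf R^{T-1}$ and $P$ is a polynomial of degree at most one in each of the variables $V_1,\dots,V_{T-1}$. Using the coefficients of $P$ as coordinates, identify $\mathbb W$ with $\mathbf R^q$. Define
$$\Phi(p)=P(v).$$
Changing one variable at a time gives
$$P(V)-P(v)=\sum_j(V_j-v_j)P_j(V),\qquad P_j(V)=(\partial_jP)(V_1,\dots,V_{j-1},v_j,\dots,v_{T-1}).$$
For $1\le k\le T$ and $z\in\mathbf R^{k-1}$, define the following elements of $\mathbb W$:
$$w_j(p)=(e_j,-P_j)\quad(j<k),\qquad w_*(p,z)=\Big(0,\ \prod_{j<k}(V_j-v_j-z_j)\Big).$$
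Then, for all $y\in\mathbf R^k$,
$$\Phi\Big(p+\sum_{j<k}(z_j+y_j)w_j(p)+y_kw_*(p,z)\Big)=\Phi(p)+y_1y_2\cdots y_k .\tag{6}$$
To check this, put $V=v+\sum_{j<k}(z_j+y_j)e_j$. The left side equals
$$P(V)-\sum_j(V_j-v_j)P_j(V)+y_k\prod_{j<k}y_j,$$
and the first two terms add up to $P(v)$.

We now make these maps periodic in $p$. Multiply $\Phi$, $w_j$ and $w_*$ by a smooth cutoff that equals $1$ on $[-\frac13,\frac13]^q$ and is supported in $(-\frac12,\frac12)^q$. Extend the products $\mathbf Z^q$-periodically, keeping the same names. Identity (6) remains valid when $p$ is within $0.3$ of $\mathbf Z^q$ in the maximum norm and $y,z$ are sufficiently small.

### B.2 The boundary

Choose a linear map $A=(A_1,\dots,A_M):\mathbf R^m\to\mathbb W^M=\mathbf R^\ell$ in which every $\ell$ columns are linearly independent. A Vandermonde matrix will do. For $1\le l\le M$, put $\tau_l=l/(\gamma M)$ and $\lambda_l=\epsilon^{-\tau_l}$. Define
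$$g(u)=c_0\sum_{l=1}^M\lambda_l^{-\gamma}\,\Phi(\lambda_lA_lu).$$
The derivatives of order $j$ of the $l$th term are $O(\lambda_l^{j-\gamma})$. Over a distance $h$, its derivatives of order $r$ therefore change by
$$O\big(\min\{\lambda_l^{r-\gamma},\ \lambda_l^{r+1-\gamma}h\}\big)=O(h^{\gamma-r}).$$
So a small $c_0>0$, independent of $\epsilon$, ensures that $g\in\mathcal H$ and $|g|\le1/4$.

Let $\Gamma(x)=x_d-\frac12-g(u)$. The layer $\Lambda=\{x\in[0,1]^d:|\Gamma(x)|\le\epsilon\}$ has volume $2\epsilon$. Let $\Lambda_0$ be the part of $\Lambda$ where $u\in[\frac14,\frac34]^m$ and every $\lambda_lA_lu$ is within $1/4$ of $\mathbf Z^q$.

Since $A$ is onto, $Au$ has a density when $u$ is uniform on $[\frac14,\frac34]^m$. By the Riemann–Lebesgue lemma, $(\lambda_lA_lu)_l$ becomes uniformly distributed modulo $\mathbf Z^\ell$. Hence
$$\mathrm{vol}(\Lambda_0)=(2^{1-m-\ell}+o(1))\,\epsilon .$$

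### B.3 Scales that the forest misses

Fix $\xi>0$ so that
$$\sigma:=s+1+(d+1)\xi<(1-2/M)s_\gamma(m',T),\qquad T\xi<1/M .$$
Take any forest $F$ with at most $\epsilon^{-s}$ leaves per tree. By Lemma 1(b), outside a set of volume $o(\epsilon)$, all $T$ shapes have sum at most $\sigma$. There are finitely many such shapes. So there is a set $E\subseteq\Lambda_0$, of volume at least $\delta\epsilon$, on which each tree $t$ has a constant shape $b^{(t)}$ with $|b^{(t)}|\le\sigma$. Here $\delta>0$ is a constant.

For each nonempty $S\subseteq\{1,\dots,T\}$, let $I_S$ consist of $\ell$ coordinates $i\le m$ with the smallest values of $\max_{t\in S}b_i^{(t)}$. Select $m'$ coordinates in $\{1,\dots,m\}$ that belong to none of the $I_S$.

On the selected coordinates, the vectors $b^{(t)}/(1-2/M)$ have sums below $s_\gamma(m',T)$, so they do not cover $K_\gamma$. Hence there is a vector $a$ with $\langle a\rangle_\gamma\le1-2/M$ such that each tree $t$ has a selected coordinate $i(t)$ with $a_{i(t)}>b^{(t)}_{i(t)}$.

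Partition the trees into groups $S_1,\dots,S_k$ according to the value of $i(t)$. Write $a_j$ for the entry of $a$ belonging to $S_j$, and order the groups so that $a_1\le\dots\le a_k$. Put $I_j=I_{S_j}$. The coordinate belonging to $S_j$ lies outside $I_j$, so the choice of $I_j$ gives
$$b_i^{(t)}<a_j\qquad\text{for all }t\in S_j\text{ and }i\in I_j .\tag{7}$$

Round the number $\tau$ in (1) up to the nearest $\tau_l$ with $l\ge1$. This gives
$$\gamma\tau_l+\sum_{j\le k}(a_j-\tau_l)_+\le1-1/M .$$
Fix this $l$, and set
$$\lambda=\lambda_l,\qquad p(x)=\lambda A_lu,\qquad\theta_j=\epsilon^{(a_j-\tau_l)_++\xi},\qquad h_j=\theta_j/\lambda .$$
Then
$$\theta_j\le\epsilon^\xi,\qquad h_k\le h_j\le\epsilon^{a_j+\xi},\qquad\lambda^{-\gamma}\theta_1\cdots\theta_k\ge\epsilon^{1-1/M+T\xi}\gg\epsilon .\tag{8}$$

The columns of $A$ indexed by $I_j$ form an invertible matrix. So there is a linear map $B_j:\mathbb W\to\mathbf R^m$, with values supported on $I_j$, such that $A_lB_j$ is the identity and $A_{l'}B_j=0$ for $l'\ne l$. We regard its values as vectors in $\mathbf R^d$ with last coordinate zero. Only finitely many such maps can arise, so their norms are bounded.

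Adding $h_jB_jw$ to $x$ adds $\theta_jw$ to $p(x)$. It leaves $x_d$ and all other terms of $g$ unchanged.

### B.4 Two applications of recurrence

*A cube parallel to the boundary.* For bounded $\beta\in\mathbf Z^{k-1}$, define
$$\Psi_\beta(x)=x+\sum_{j<k}\beta_jh_jB_jw_j(p(x)).$$
Its derivative differs from the identity by $O(\max_j\theta_j)=O(\epsilon^\xi)$, uniformly on $\mathbf R^d$. So $\Psi_\beta$ is a diffeomorphism with Jacobian $1+o(1)$.

Suppose $\Psi_\beta(x)\in E$. Then $u$ is within $o(1)$ of $[\frac14,\frac34]^m$, and $p(x)$ is within $\frac14+o(1)$ of $\mathbf Z^q$. Identity (6) with $y=0$ gives $\Gamma(x)=\Gamma(\Psi_\beta(x))$. Thus $\Psi_\beta^{-1}(E)$ is a subset of $\Lambda$, of volume at least $\delta\epsilon/2$.

Apply Lemma 4 to these sets, under the uniform law on $\Lambda$, with the pattern $\{-1,1\}^{k-1}$. The grid size depends only on $\delta$ and $k$, so $\beta$ is indeed bounded. We obtain bounded $\alpha$ and $\nu\ge1$, and a set $E'\subseteq\Lambda$ of volume at least $\delta'\epsilon$, such that
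$$\Psi_{\alpha+\nu\omega'}(x)\in E\qquad\text{for all }x\in E'\text{ and }\omega'\in\{-1,1\}^{k-1}.\tag{9}$$

*Moves that the boundary does not see.* Put $z=(\alpha_j\theta_j)_{j<k}$, and define
$$w(x)=w_*(p(x),z),\qquad\kappa_j(x)=h_k(B_k-B_j)w(x)\quad(1\le j\le k).$$
Note that $\kappa_k=0$. Each $\kappa_j(x)$ lies in the kernel of $A$, and depends on $x$ only through $Au$. Hence the maps
$$\Theta_\beta(x)=x+\sum_{j<k}\beta_j\kappa_j(x)$$
translate each fiber of $x\mapsto(Au,x_d)$ within itself. They preserve volume, $p$ and $\Gamma$, and they satisfy $\Theta_\beta\Theta_{\beta'}=\Theta_{\beta+\beta'}$. For bounded $\beta$ they move points by $o(1)$, so $\Theta_{-\beta}(E')\subseteq\Lambda$.

Apply Lemma 4 to the sets $\Theta_{-\beta}(E')$, with the pattern $\{0,\pm e_1,\dots,\pm e_{k-1}\}$. Let $\beta_0$ and $\mu$ be the center and dilation of the resulting copy. Let $E''$ be the image under $\Theta_{\beta_0}$ of the resulting intersection. Then $\mu\ge1$ is bounded, $\mathrm{vol}(E'')\ge\delta''\epsilon$, and
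$$x\pm\mu\kappa_j(x)\in E'\qquad\text{for all }x\in E''\text{ and }1\le j\le k.\tag{10}$$
In particular, $E''\subseteq E'$.

### B.5 An alternating cube

For $x\in E''$ and $\omega=(\omega',\omega_k)\in\{-1,1\}^k$, define
$$x^\omega=\Psi_{\alpha+\nu\omega'}(x)+\omega_k\mu h_kB_kw(x).$$
These points lie in the unit cube. Use (6) with $y_j=\nu\theta_j\omega_j$ for $j<k$, and $y_k=\mu\theta_k\omega_k$. We obtain
$$\Gamma(x^\omega)=\Gamma(x)-c_0\,\mu\,\nu^{k-1}\lambda^{-\gamma}\,\theta_1\cdots\theta_k\ \omega_1\cdots\omega_k .$$
Since $|\Gamma(x)|\le\epsilon$, the last term dominates, by (8). Therefore
$$\phi_g(x^\omega)=1\iff\omega_1\cdots\omega_k=-1 .\tag{11}$$

We claim that, for $t\in S_j$, the value $F_t(x^\omega)$ does not depend on $\omega_j$. Fix $\omega$, and consider the point
$$\bar x=\Psi_{\alpha+\nu\omega'}\big(x+\omega_k\mu\kappa_j(x)\big)=\Psi_{\alpha+\nu\omega'}(x)+\omega_k\mu\kappa_j(x).$$
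The second equality holds because $\kappa_j$ does not change $p$. By (9) and (10), $\bar x\in E$. Moreover,
$$x^\omega-\bar x=\omega_k\mu h_kB_jw(x).$$
Reversing $\omega_j$ adds to $x^\omega$ the vector $-2\omega_j\nu h_jB_jw_j(p(x))$ if $j<k$, and the vector $-2\omega_k\mu h_kB_kw(x)$ if $j=k$.

Thus $x^\omega$ and its neighbor in direction $j$ both differ from $\bar x$ only in the coordinates $I_j$. By (8), these differences are $O(h_j)=o(\epsilon^{a_j})$. By (7), the clearance of $\bar x$ in tree $t$ exceeds $\epsilon^{a_j}$ in each of these coordinates. So both points lie in the cell of $\bar x$, which proves the claim.

Every tree belongs to some group $S_j$. Hence
$$\sum_\omega\omega_1\cdots\omega_k\,F(x^\omega)=0 .$$
If all the $x^\omega$ were classified correctly, (11) would make this sum strictly negative. So for every $x\in E''$, some $x^\omega$ is misclassified.

Each map $x\mapsto x^\omega$ is, like $\Psi_\beta$, a diffeomorphism with Jacobian $1+o(1)$. It follows that
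$$\delta''\epsilon\le\mathrm{vol}(E'')\le2^{k+1}\,\mathrm{err}.$$
This proves Proposition 1, and completes the proof of Theorem 2. $\square$
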